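\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\title{The Asymptotic Capacity of Private Information Retrieval with a Hidden Cache and Bounded Cross-Message Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
A user with a cache of $SL$ bits makes one private retrieval from $K$ messages of $L$ bits, replicated at $N$ non-colluding databases. Tandon showed that the optimal download cost is $(1-\frac SK)(1+\frac1N+\cdots+\frac1{N^{K-1}})$ when the databases know the caching function. We study the case in which this function is hidden from them. The cache holds an arbitrary function of each message, of $rL$ bits on average, and an arbitrary joint function of all the messages, of $sL$ bits. For fixed $N$, $r$ and $s$ (with $r>0$ if $N=1$), we find in closed form the limit of the optimal download cost as $K\to\infty$. It equals the cut-set value $1-r$ if and only if $s\geq s^*(r)=(1-r)(1-(N+1)r)^+/N$. Neither the cache nor the answers are assumed to be linear. Under a constraint $S=\alpha K$ on the total storage, with $0<\alpha<1$, we deduce that the optimal cost is $1-\alpha+s^*(\alpha)/K+o(1/K)$, provided that the cache is linear, or that all but $o(K)L$ of its bits depend on $o(K)$ messages each.
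\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, $K$ messages are replicated at $N$ databases that do not communicate, and a user has to obtain one message while no single database learns which. For long messages, the relevant cost is the number of downloaded bits per message bit. Sun and Jafar \cite{SJ} showed that its minimum is $1+1/N+\cdots+1/N^{K-1}$. The reciprocal of the minimum cost is called the capacity.

Tandon \cite{Tandon} gave the user a cache that holds an arbitrary function of the messages and has the size of $S$ messages. He proved that, if the databases know this function, the optimal cost is
\begin{align}
\left(1-\frac SK\right)\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right).\label{known}
\end{align}
He also proposed the study of caches that are hidden from the databases.

Hidden caches have since been studied in several forms. Wei, Banawan and Ulukus \cite{WBU} let the user store a fraction $r$ of the bits of each message. Their bounds agree for $K=3$ and for very small or large $r$, and differ by up to $1/6$ for large $K$. Seo, Lee and Choi \cite{Seo} obtained lower costs by caching random linear combinations. Stark, Arafa and Banawan \cite{Stark} cached linear combinations of each message in a private updating problem. Side information consisting of whole messages was treated in \cite{Kadhe,CWJ}, and a linear combination of whole messages in \cite{HKS}. It is also known that a hidden cache can act as the answer of an additional database. This idea underlies the offline hints of \cite{CK}, the privacy keys of \cite{YT} and the constructions of \cite{Gholami}. It links the problem to PIR with asymmetric traffic, for which Banawan and Ulukus \cite{BU} gave bounds that agree for $K\leq3$ but not in general.

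\textbf{Contribution of this work--} We determine the value of coding \emph{across} messages in a hidden cache, for one retrieval from a large library. The cache has a separate part, with $r$ units per message, and a joint part of $s$ units in total. Both parts and all the answers may be nonlinear. Theorem \ref{main} gives the limit of the optimal cost as $K\to\infty$, with $N$, $r$ and $s$ fixed. The joint part occupies a vanishing fraction of the cache when $r>0$, but it changes the cost at first order. For example, let $N=2$ and $r=1/6$. The limit of (\ref{known}) is $5/3$ for every $s$. With a hidden cache, the limit is $25/21$ at $s=0$, $8/9$ at $s=1/6$, and $5/6$ for $s\geq5/24$.

Theorem \ref{total} returns to the single storage parameter of \cite{Tandon}. For $S$ proportional to $K$, it finds the optimal cost up to $o(1/K)$, which is the value of a vanishing fraction of one message of storage. Its converse allows arbitrary answers. It requires that the cache be linear, or that all but a vanishing fraction of the cached bits depend on a vanishing fraction of the messages each.

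Our scheme extends the reuse of undesired sums in \cite{SJ,WBU,BU} to sums of two different densities, with the cache taking part as a database. For the converse, we attach to an arbitrary function of the messages a measure that plays the role of the distribution of these densities. Its definition is modeled on the principal partition of a submodular function \cite{Fujishige} and on the Harder--Narasimhan filtration \cite{HN}. Those constructions use intersections, which random variables generally lack, and Lemma \ref{uncross} supplies a substitute when $K$ is large. Its proof uses conditionally independent copies, as in \cite{ZY}, and the diminishing information in repeated observations, as in \cite{Montanari}.

\section{PIR with a Hidden Cache: Problem Statement}

The messages $W=(W_1,\ldots,W_K)$ are independent uniform strings of $L$ bits. All entropies are measured in units of $L$ bits, so that $H(W_k)=1$. The user holds a finite-valued secret key $F$, independent of $W$, which contains all of its randomness.

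The cache $Z=(Z_0,Z_1,\ldots,Z_K)$ is filled before the desired index is known. For $k\geq1$, $Z_k$ is an arbitrary function of $(F,W_k)$. The joint part $Z_0$ is an arbitrary function of $(F,W)$. The cache has \emph{size} $(r,s)$ if
\begin{align}
\frac1K\sum_{k=1}^KH(Z_k|F)\leq r,\qquad H(Z_0|Z_{1:K},F)\leq s.
\end{align}
Its total storage $H(Z|F)$ is then at most $Kr+s$.

To retrieve $W_k$, the user sends database $j\in[N]$ a query $Q_j^{[k]}$, which is a function of $F$. Thus there is one round of queries, and they do not depend on the cached values. The answer $A_j^{[k]}$ is computed from the query and $W$ by an arbitrary fixed map. Privacy requires
\begin{align}
(Q_j^{[k]},A_j^{[k]},W)\sim(Q_j^{[1]},A_j^{[1]},W)\qquad\text{for all }j,k.\label{privacy}
\end{align}
In contrast to \cite{Tandon}, the cache is not part of the view of a database. The download cost and the error of a scheme are
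\begin{align}
D=\sum_{j=1}^NH(A_j^{[1]}|Q_j^{[1]}),\qquad\delta=\frac1K\sum_{k=1}^KH(W_k|F,Z,A_{1:N}^{[k]}).
\end{align}
These definitions give the cut-set bound
\begin{align}
H(Z|F)\geq\sum_{k=1}^KI(W_k;Z|F)\geq K(1-D-\delta).\label{cut}
\end{align}
A cost is achievable if there are schemes of at most that cost with arbitrarily small $\delta$, the length $L$ being unrestricted. We write $D_K^*(r,s)$ for the infimum of the costs achievable with caches of size $(r,s)$. By Fano's inequality, our converses cover schemes with vanishing error probability. Our scheme has zero error, and its cache and answers have fixed lengths.

\section{Main Results and Insights}

Throughout, $K\geq2$, $0\leq r<1$ and $s\geq0$, with $r>0$ if $N=1$. Put
\begin{align}
\nu=\frac{N-1}N,\qquad\bar\nu=\frac N{N+1},\qquad y=\frac1{N+1}-r,\qquad s^*(r)=\frac{(1-r)\max\{y,0\}}{\bar\nu}.
\end{align}
For $s\geq s^*(r)$, let $\Delta(r,s)=1-r$. For $s<s^*(r)$, let $\tau=1$ if $s\leq y$ and $\tau=y/s$ otherwise, and define
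\begin{align}
b=\frac{\tau s}{N(\tau-\nu)},\qquad a=1-r-b,\qquad\sigma=\nu+\frac ra,\qquad\Delta(r,s)=\frac a\sigma+\frac b\tau-s.\label{param}
\end{align}
In this range $\tau s\leq y$ and $(1-r)\tau>\bar\nu$. Since $\nu(1-r)+r+y/N=\bar\nu$, we have
\[
a(\tau-\nu)-r=(1-r)(\tau-\nu)-\frac{\tau s}N-r\geq(1-r)\tau-\bar\nu>0.
\]
Hence $a>0$, $0<\sigma<\tau\leq1$ and $\tau>\bar\nu$. From (\ref{param}) we also get
\begin{align}
(1-\sigma)a+(1-\tau)b=\frac{(N+1)y-\tau s}N\geq\tau s.\label{supply}
\end{align}
The function $\Delta$ is continuous: as $s\uparrow s^*(r)$, we have $(1-r)\tau\to\bar\nu$ and $a(\tau-\sigma)\to0$, so $\Delta\to1-r$.

We begin with the building block of the scheme. Regard each message as $P$ symbols of a finite field $\mathbb F$ of characteristic two. A \emph{sum of type} $T$ is a linear form $\sum_{k\in T}\phi_k(W_k)$, and the $\phi_k$ are its components. An $(x,\lambda)$-\emph{batch} on $I\subseteq[K]$ consists of
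\[
Px\,\lambda^{|T|}(1-\lambda)^{|I|-|T|}
\]
sums of type $T$ for each $T\subseteq I$. It has $Px$ sums, and each message in $I$ occurs in $Px\lambda$ of them. We call $\lambda$ its density. The parameters will be rational, and $P$ is chosen so that all such counts are integers. A family of sums is \emph{free} if, for every $k$, its components on $W_k$ are linearly independent.

\begin{Lem}\label{dense}
Let $0<\sigma\leq\tau\leq1$ and $0\leq\tau e\leq\sigma x$. If $\mathbb F$ is large enough, the linear span of a free $(x,\sigma)$-batch on $I$ contains a free $(e,\tau)$-batch on $I$.
\end{Lem}

\textit{Proof of Lemma \ref{dense}--} Assume $e>0$. Let each new sum of type $T'$ be a combination, with its own indeterminate coefficients, of the old sums of types $T\subseteq T'$. Fix $k\in I$. Consider the bipartite graph between the $P\tau e$ new sums and the $P\sigma x$ old sums whose types contain $k$, with an edge when $T\subseteq T'$.

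For a uniformly chosen old vertex, $T\setminus\{k\}$ contains each element of $I\setminus\{k\}$ independently with probability $\sigma$. For a new vertex the same holds with $\tau\geq\sigma$. The two choices can therefore be coupled so that they are always adjacent. It follows that any fraction of the new vertices is adjacent to at least the same fraction of the old ones. As $\tau e\leq\sigma x$, Hall's theorem gives a matching that covers the new vertices.

Consequently, the matrix that expresses the new components on $W_k$ in terms of the old ones has a maximal minor that is a nonzero polynomial. Over a large field, some choice of coefficients makes the product of these minors over $k\in I$ nonzero. The new batch is then free. \hfill$\square$

\begin{Cor}\label{ach}
For every $K\geq2$, $D_K^*(r,s)\leq\Delta(r,s)$, and linear schemes suffice.
\end{Cor}

\textit{Proof of Corollary \ref{ach}--} It is enough to treat rational $r,s$ with $s<s^*(r)$. Indeed, approximation from below then covers all $r\leq1/(N+1)$ and all $s$. For larger $r$, the cost $1-r$ follows by memory sharing \cite{Tandon} between $r=1/(N+1)$ and $r=1$.

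Put $m_1=a/(N\sigma)$, $m_2=(1-\tau)b/\tau$ and $e=s-m_2$. By (\ref{param}), $Nm_2+s=b/\tau$, and
\begin{align}
\sigma m_1&=(N-1)(1-\sigma)m_1+r/\sigma,\label{b1}\\
\tau m_2&=(N-1)(1-\tau)m_2+(1-\tau)s,\label{b2}\\
\tau s&=N(1-\tau)m_2+e.\label{b3}
\end{align}
Moreover, $\tau e=\tau s-(1-\tau)b=(N+1)b(\tau-\bar\nu)$, so (\ref{supply}) gives
\begin{align}
0\leq\tau e\leq(1-\sigma)a=\sigma\cdot N(1-\sigma)m_1.\label{b4}
\end{align}

The cache holds $Pr$ linear forms of each single message and an $(s,\tau)$-batch on $[K]$. Each database returns two batches on $[K]$: a first batch with parameters $(m_1,\sigma)$ and a second with parameters $(m_2,\tau)$. The download is $N(m_1+m_2)=\Delta(r,s)$.

Fix the desired index $\theta$, and let $I=[K]\setminus\{\theta\}$. In an $(x,\lambda)$-batch on $[K]$, the sums that avoid $\theta$ form a $((1-\lambda)x,\lambda)$-batch on $I$, its \emph{undesired part}. Deleting the $W_\theta$ component from the other sums leaves a $(\lambda x,\lambda)$-batch on $I$, its \emph{interference}.

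Use distinct message symbols for all the cached single-message forms, all the components of the undesired parts, and all the $W_\theta$ components. This takes a fraction $r+a+b=1$ of the symbols of $W_\theta$, and a fraction $r+(1-\sigma)a+(1-\tau)b\leq1$ of those of any other message. Choose the interference as follows.
\begin{itemize}
\item For the first batch of a database, take the undesired parts of the other $N-1$ first batches. Add an $(r/\sigma,\sigma)$-batch that uses each cached symbol of the messages in $I$ once. The counts agree by (\ref{b1}).
\item For the second batch of a database, take the undesired parts of the other $N-1$ second batches and of the cached batch. The counts agree by (\ref{b2}).
\item For the cached batch, take the undesired parts of all $N$ second batches. Add a free $(e,\tau)$-batch in the span of the undesired parts of the first batches. It exists by Lemma \ref{dense} and (\ref{b4}), and the counts agree by (\ref{b3}).
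\end{itemize}
The user can compute and subtract all the interference, so it obtains every symbol of $W_\theta$. The family of sums of each database is free, because it is made of free pieces that involve disjoint sets of symbols. The same holds for the cache.

Now replace each $W_k$ by $G_kW_k$, where the $G_k$ are independent uniform invertible matrices, and list every family by batch and type. Invertible matrices act transitively on linearly independent tuples of a given length. Hence each of the $N+1$ families is uniform over the free families of its shape, whatever $\theta$ is. The user can thus draw the cached family before knowing $\theta$, and draw the queries for $\theta$ from their conditional distribution given that family. This satisfies (\ref{privacy}). The same coefficients can be applied to many blocks of the messages, so the key and the queries have negligible length as $L\to\infty$. \hfill$\square$

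\medskip
Our main result is that, for a large library, no scheme with a cache of the same size does better.

\begin{Theo}\label{main}
Fix $N\geq1$, $0\leq r<1$ and $s\geq0$, with $r>0$ if $N=1$. For hidden caches of size $(r,s)$, with arbitrary caching and answering functions,
\[
\lim_{K\to\infty}D_K^*(r,s)=\Delta(r,s)=
\begin{cases}
\dfrac{(1-r-s)^2}{r+\nu(1-r-s)},&s<s^*(r),\ s\leq y,\\[3mm]
\dfrac{(1-r-b)^2}{r+\nu(1-r-b)}+\dfrac{s(b-y)}y,&y<s<s^*(r),\\[3mm]
1-r,&s\geq s^*(r),
\end{cases}
\]
where $b=sy/(Ny-(N-1)s)$ in the second line.
\end{Theo}

Two edges of this region are familiar. For $s=0$ and $r<1/(N+1)$, the value is $N(1-r)^2/(N-1+r)$, the limiting cost of the scheme in \cite{WBU}. For $r=0$ it is $\max\{1,(1-s)/\nu\}$, in agreement with the view of the cache as an additional database.

\medskip
\textit{Proof of Theorem \ref{main}--} By Corollary \ref{ach}, only the lower bound is needed. For $s\geq s^*(r)$ it follows from (\ref{cut}). Let $s<s^*(r)$, and consider a sequence of schemes with $K\to\infty$, $\delta\to0$, caches of size $(r,s)$, and costs at most a constant $D$. We show that $D\geq\Delta(r,s)$.

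\textbf{Test channels--} A \emph{test channel} $U=(U_1,\ldots,U_K)$ passes each $W_k$ independently through a channel with a finite output alphabet. Different test channels always use independent noise, and $U\vee U'$ is the test channel with outputs $(U_k,U'_k)$. For a function $B$ of the messages, define
\begin{align}
c(U)=\frac1K\sum_{k=1}^KI(W_k;U_k),\qquad\rho_n(B,U)=\E_R\,H(B|U,W_{R^c}),
\end{align}
where $R$ is a uniform $n$-subset of $[K]$. The quantity $\rho_n(B,U)$ is nondecreasing in $n$, and it does not increase when $U$ is replaced by $U\vee U'$. The next lemma, proved in the Appendix, provides an approximate intersection $V$ of two test channels.

\begin{Lem}\label{uncross}
Let $n\geq1$, $\hat n=n^3+n$ and $K\geq2\hat n$. Let $B$ be any function of the messages and $U,U'$ any test channels, and put $J=\rho_{\hat n}(B,U)+\rho_{\hat n}(B,U')$. There is a test channel $V$ such that
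\begin{align}
\rho_n(B,V)+\rho_n(B,U\vee U')&\leq J+1/n,\label{u1}\\
c(V)+c(U\vee U')&\leq c(U)+c(U')+J/n.\label{u2}
\end{align}
If each $Z_k$ is a function of $W_k$ that is determined both by $U_k$ and by $U'_k$, then $V$ can be chosen so that $V_k$ determines $Z_k$.
\end{Lem}

\textbf{Profiles of the answers and the cache--} Let $\theta$ be uniform on $[K]$ and independent of $(F,W)$. Put $(Q_0,B_0)=(F,Z_0)$, and $(Q_j,B_j)=(Q_j^{[\theta]},A_j^{[\theta]})$ for $j\in[N]$. Let $B_*=(B_0,\ldots,B_N)$. By (\ref{privacy}), each individual $Q_j$ is independent of $\theta$.

From here on, entropies are computed for fixed $(F,\theta)$, and $\E$ averages over $(F,\theta)$. Each $B_j$, $0\leq j\leq N$, is then a function of the messages that is specified by $Q_j$. A test channel is \emph{admissible} for $j\in\{0,*\}$ if $U_k$ determines $Z_k$ for every $k$. Every test channel is admissible for $j\in[N]$. For $0\leq t\leq1$, define
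\begin{align}
\gamma_{j,n}(t)=\E\inf_{U\text{ admissible for }j}\big[c(U)+t\rho_n(B_j,U)\big].\label{profile}
\end{align}

These functions take values in $[0,1]$, as $U=W$ shows. They are concave and nondecreasing in $t$, and nondecreasing in $n$. They are Lipschitz in $t$, with constant $\E H(B_j)$ for $j\in[N]$, $s$ for $j=0$, and $D+s$ for $j=*$. Pass to a subsequence of the schemes along which these constants converge and every $\gamma_{j,n}$ converges uniformly. Then put
\[
\gamma_j=\lim_{n\to\infty}\lim_{K\to\infty}\gamma_{j,n},\qquad g=\gamma_0+\gamma_1+\cdots+\gamma_N.
\]
The limits are concave, nondecreasing and Lipschitz, and the Lipschitz constants of $\gamma_1,\ldots,\gamma_N$ sum to at most $D$. Directly from (\ref{profile}), for some $r'\leq r$,
\begin{align}
\gamma_j\leq\gamma_*\ \ (0\leq j\leq N),\qquad\gamma_0(0)=\gamma_*(0)=r',\qquad\gamma_j(0)=0\ \ (j\in[N]).\label{basic}
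\end{align}

\textbf{A differential inequality--} We claim that, at every $t\in(0,1)$ where all these functions are differentiable,
\begin{align}
\gamma_*'(t)\leq g(t)+(1-t)g'(t)-1.\label{ode}
\end{align}
Fix such a $t$. In the proof of the claim, $o(1)$ denotes a quantity that vanishes when $K\to\infty$ and then $n\to\infty$. Write $\Phi_{j,n}(U)=\E[c(U)+t\rho_n(B_j,U)]$, where $U$ may depend on $(F,\theta)$.

Let $n_0=n$, $n_{i+1}=n_i^3+n_i$ and $M=n_{N+1}$. Suppose that $U$ is admissible for $j$ and that $\Phi_{j,n_i}(U)\leq\gamma_j(t)+o(1)$. Using $U$ in (\ref{profile}) at another point $t'$ gives
\[
\gamma_j(t')\leq\gamma_j(t)+(t'-t)\,\E\rho_{n_i}(B_j,U)+o(1).
\]
Letting $t'$ approach $t$ from both sides, we obtain
\begin{align}
\E\rho_{n_i}(B_j,U)=\gamma_j'(t)+o(1),\qquad\E c(U)=\gamma_j(t)-t\gamma_j'(t)+o(1).\label{slope}
\end{align}
For each $j\in\{0,\ldots,N,*\}$, choose $U^j$ within $1/n$ of the infimum defining $\gamma_{j,M}(t)$. For $j\neq*$, choose it as a function of $Q_j$ alone. Each $U^j$ satisfies (\ref{slope}) with $n_i=M$.

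We first show that the channels $U^0,\ldots,U^N$ can be added to $U^*$ without loss. Put $X^{N+1}=U^*$ and $X^j=X^{j+1}\vee U^j$ for $j=N,\ldots,0$. These channels are admissible for every index. For each $(F,\theta)$, apply Lemma \ref{uncross} to $B_j$, $U^j$ and $X^{j+1}$, with $n_j$ in place of $n$. Here $\E J\leq2(D+s)$, and the resulting $V$ is admissible for $j$. Thus
\[
\Phi_{j,n_j}(V)+\Phi_{j,n_j}(X^j)\leq\Phi_{j,n_{j+1}}(U^j)+\Phi_{j,n_{j+1}}(X^{j+1})+o(1).
\]
The first term on the left is at least $\gamma_{j,n_j}(t)=\gamma_j(t)+o(1)$. The first term on the right is at most $\Phi_{j,M}(U^j)=\gamma_j(t)+o(1)$. Therefore
\begin{align}
\Phi_{j,n_j}(X^j)\leq\Phi_{j,n_{j+1}}(X^{j+1})+o(1).\label{absorb}
\end{align}
The difference $\rho_n(B_*,U)-\rho_n(B_j,U)=\E_RH(B_*|B_j,U,W_{R^c})$ does not increase when $n$ is reduced or outputs are added to $U$. So (\ref{absorb}) remains true with the first subscript of each $\Phi$ replaced by $*$. Chaining these $N+1$ inequalities gives $\Phi_{*,n}(X^0)\leq\gamma_*(t)+o(1)$. With $U=U^0\vee\cdots\vee U^N$, we conclude from (\ref{slope}) that
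\begin{align}
\gamma_*'(t)=\E\rho_n(B_*,X^0)+o(1)\leq\E\rho_n(B_*,U)+o(1).\label{joint}
\end{align}

We next use decodability and privacy. Let $R$ be a uniform $n$-subset of $[K]\setminus\{\theta\}$, let $T=R\cup\{\theta\}$, and let $\E$ also average over $R$. Then
\begin{align*}
\sum_{j=0}^N\E\rho_M(B_j,U^j)&\overset{(a)}{\geq}\E H(B_*|U,W_{T^c})\\
&=\E I(B_*;W_\theta|U,W_{T^c})+\E H(B_*|U,W_{R^c})\\
&\overset{(b)}{\geq}1-\sum_{j=0}^N\E I(W_\theta;U^j_\theta)-\delta+\E H(B_*|U,W_{R^c})\\
&\overset{(c)}{\geq}1-\sum_{j=0}^N\E c(U^j)-\delta+\E\rho_n(B_*,U)-\frac nK(D+s).
\end{align*}
Step $(a)$ uses subadditivity, $M\geq n+1$, and the fact that $T$ is a uniform $(n+1)$-subset independent of each $Q_j$. Step $(b)$ holds because $(B_*,U)$ determines the cache and the answers, and the outputs $U^j_\theta$ are independent given $W_\theta$. In step $(c)$, we use that $U^j$ is chosen from $Q_j$, which is independent of $\theta$, and that a uniform $n$-subset of $[K]$ contains $\theta$ with probability $n/K$. Substituting (\ref{slope}) and (\ref{joint}) proves (\ref{ode}).

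\textbf{Integration--} Since $\gamma_*'\geq0$ and $g'$ is bounded, letting $t\uparrow1$ in (\ref{ode}) gives $g(1)\geq1$. Extend all the functions to be constant on $[1,\infty)$. Then (\ref{ode}) holds for almost every $t>0$. Integrating it and using (\ref{basic}), we get
\begin{align}
\gamma_j(u)+u\leq(1-u)g(u)+2\int_0^ug(t)\,dt,\qquad u\geq0,\quad0\leq j\leq N.\label{master}
\end{align}

Write $x_u=\min\{x,u\}$. By concavity, $\gamma_j(u)=\gamma_j(0)+\int x_u\,d\mu_j(x)$ for a nonnegative measure $\mu_j$ on $(0,1]$ of mass $\gamma_j'(0+)$. Thus $\mu_0$ has mass at most $s$, and $\mu=\mu_1+\cdots+\mu_N$ has mass at most $D$. Note that
\[
(1-u)x_u+2\int_0^ux_t\,dt=x_u(1+u-x_u).
\]
Average (\ref{master}) first over $1\leq j\leq N$, and then over $0\leq j\leq N$. Since $r'\leq r$, we obtain, for all $u,v\geq0$,
\begin{align}
u-r(1+u)&\leq\int x_u(\nu+u-x_u)\,d\mu+\int x_u(1+u-x_u)\,d\mu_0,\label{I}\\
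v-r(\bar\nu+v)&\leq\int x_v(\bar\nu+v-x_v)\,d(\mu+\mu_0).\label{II}
\end{align}
We will also use
\begin{align}
x_u(1+u-x_u)=u-(1-x_u)(u-x_u)\leq u\qquad(0<x\leq1).\label{cap}
\end{align}

\textbf{The case $s\leq y$--} Here $a=1-r-s$ and $\Delta=a/\sigma$. Take $u=2\sigma-\nu$ in (\ref{I}). The first integrand is $x_u(2\sigma-x_u)\leq\sigma^2$, and the second is at most $u$. Since $r=a(\sigma-\nu)$,
\[
\sigma^2D\geq ua-r=a\sigma,
\]
which is $D\geq\Delta$.

\textbf{The case $y<s<s^*(r)$--} Put $p=\sigma-\nu$ and $q=\tau-\nu$, so that $0\leq p<q$, $ap=r$ and $Nbq=\tau s=y$. Choose
\[
u=\nu+\frac{2pq}{p+q},\qquad v=2\tau-\bar\nu.
\]
Then $\sigma\leq u\leq\tau\leq v$. Add $q^2-p^2$ times (\ref{I}) to $p^2$ times (\ref{II}). The result has the form $\Lambda\leq\int f\,d\mu+\int f_0\,d\mu_0$, where $\Lambda$ does not depend on the measures, and
\begin{align*}
f(x)&=(q^2-p^2)\,x_u(\nu+u-x_u)+p^2x_v(2\tau-x_v),\\
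f_0(x)&=(q^2-p^2)\,x_u(1+u-x_u)+p^2x_v(2\tau-x_v).
\end{align*}
By (\ref{cap}), $f_0(x)\leq(q^2-p^2)u+p^2\tau^2=f_0(\tau)$. For $x\leq u$, expanding gives $f(x)=q^2x(2\sigma-x)$. For $x\geq u$,
\[
f(x)\leq(q^2-p^2)\nu u+p^2\tau^2=q^2\sigma^2.
\]
Thus $f\leq q^2\sigma^2$, with equality at both $\sigma$ and $\tau$. It follows that
\begin{align}
\Lambda\leq q^2\sigma^2D+f_0(\tau)s.\label{cert}
\end{align}

To evaluate $\Lambda$, substitute for $\mu$ the measure with mass $a/\sigma$ at $\sigma$ and mass $b/\tau-s$ at $\tau$. Substitute for $\mu_0$ the measure with mass $s$ at $\tau$. The right side of (\ref{I}) becomes
\[
a(u-p)+\nu u\left(\frac b\tau-s\right)+us=au-r+ub=u-r(1+u).
\]
By (\ref{supply}) with $\tau s=y$, we have $a\sigma+b\tau=1-r-y=\bar\nu$. So the right side of (\ref{II}) becomes
\[
(a+b)(\bar\nu+v)-(a\sigma+b\tau)=v-r(\bar\nu+v).
\]
Both inequalities are therefore equalities for these measures, and $\Lambda=q^2\sigma^2\Delta+f_0(\tau)s$. Comparison with (\ref{cert}) gives $D\geq\Delta$. \hfill$\square$

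\medskip
We now constrain only the total storage, $H(Z|F)\leq S$, as in \cite{Tandon}. Call a cache \emph{linear} if, for each value of $F$, it is a linear function of the messages over a finite field. Call it \emph{$w$-local} if $Z=(Z',Z'')$, where $H(Z''|F)\leq w$ and, for each value of $F$, every bit of $Z'$ depends on at most $w$ messages. The functions involved in a $w$-local cache are otherwise arbitrary.

\begin{Theo}\label{total}
Fix $N\geq1$, $0<\alpha<1$ and a sequence $1\leq w_K=o(K)$. Among schemes with arbitrary answers and a hidden cache of total storage $S=\alpha K$ that is linear or $w_K$-local, the optimal download cost is
\begin{align}
1-\alpha+\frac{(1-\alpha)\max\{1-(N+1)\alpha,\,0\}}{NK}+o\!\left(\frac1K\right)\qquad\text{as }K\to\infty.\label{second}
\end{align}
\end{Theo}

\textit{Proof of Theorem \ref{total}--} The fraction in (\ref{second}) is $s^*(\alpha)/K$. For large $K$, choose $r_K$ with $Kr_K+s^*(r_K)=\alpha K$. Then $r_K\to\alpha$. Corollary \ref{ach} with $s=s^*(r_K)\leq1$ bounds the optimal cost by $1-r_K=1-\alpha+s^*(r_K)/K$, using caches that are both linear and $1$-local. This proves the upper bound.

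For the converse, let $\beta$ be a constant. Suppose that, along a sequence $K\to\infty$, there are schemes in the stated class with $\delta\to0$ and $D+\delta\leq1-\alpha+\beta/K$. It suffices to show that $\beta\geq s^*(\alpha)$. All entropies below are conditioned on $F$. By (\ref{cut}),
\begin{align}
\alpha K\geq H(Z)\geq\sum_kI(W_k;Z)\geq\alpha K-\beta.\label{near}
\end{align}
For a linear cache, $I(W_k;Z)$ is the entropy of the cached linear forms that involve $W_k$ alone. Extending these forms to a basis of the cache adds entropy at most $\beta$. We may therefore assume in both cases that the cache is $w$-local with $w=o(K)$.

Fix $n$, and let $R$ be a uniform $n$-subset of $[K]$. Since $I(W_{R^c};Z)\geq\sum_{k\notin R}I(W_k;Z)$, (\ref{near}) gives
\begin{align}
\E_RH(Z|W_{R^c})\leq\alpha K-(1-n/K)(\alpha K-\beta)\leq\alpha n+\beta.\label{restr}
\end{align}
For $k\in R$, let $\tilde Z_k$ consist of the bits of $Z'$ that depend on $W_k$ and on no other message in $R$. Given $k\in R$, each bit that depends on $W_k$ belongs to $\tilde Z_k$ with probability at least $1-nw/K$. Shearer's lemma \cite{Shearer} states that a random subfamily containing each variable with probability at least $\pi$ has expected entropy at least $\pi$ times that of the whole family. Hence, as $K\to\infty$,
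\begin{align}
\E_R\sum_{k\in R}H(\tilde Z_k|W_{R^c})\geq\left(1-\frac{nw}K\right)\frac nK\sum_{k=1}^KH(Z'|W_{[K]\setminus\{k\}})\geq\alpha n-o(1).\label{sep}
\end{align}
The last step uses $\sum_kH(Z'|W_{[K]\setminus\{k\}})\geq H(Z')\geq\alpha K-\beta-w$. The first of these inequalities follows from the chain rule for $I(Z';W)$ and the independence of the messages.

Order $R$ at random, and regard $W_R$ as a library of $n$ messages. Append the ordered set $R$ and the values $W_{R^c}$ to the key and to every query. This gives a private scheme with no larger cost or error. Its cache has separate parts $\tilde Z_k$, $k\in R$, and joint part $Z$. Given the new key, the $\tilde Z_k$ are independent and are functions of $Z$. By (\ref{restr}) and (\ref{sep}), this cache has size $(\alpha+\beta/n,\ \beta+o(1))$.

Letting $K\to\infty$ shows that $D_n^*(\alpha+\epsilon,\beta+\epsilon)\leq1-\alpha$ for every small $\epsilon>0$ and all large $n$. Theorem \ref{main} and continuity now give $\Delta(\alpha,\beta)\leq1-\alpha$. On the other hand, whenever $s<s^*(r)$, (\ref{b4}) gives
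\[
\Delta(r,s)-(1-r)=\frac{(1-\sigma)a}\sigma-e\geq(1-\sigma)a\left(\frac1\sigma-\frac1\tau\right)>0.
\]
Therefore $\beta\geq s^*(\alpha)$. \hfill$\square$

\section{Conclusions and Discussion}

We found the large-library download cost of one private retrieval with a hidden cache that has $r$ units of storage per message and a joint part of fixed size $s$. Linear schemes with sums of two densities attain it, and nonlinear caching or answering functions give no further gain. The cost falls to the non-private value $1-r$ exactly when $s\geq s^*(r)$, and this threshold never exceeds $1/N$ of one message.

Three limitations remain. First, the converse is asymptotic and does not determine $D_K^*(r,s)$ for a given $K$. Second, for a completely unrestricted hidden cache of storage $\alpha K$, the proofs above only place the optimal cost between $1-\alpha$ and (\ref{second}). For $\alpha<1/(N+1)$, we do not know whether a nonlinear cache with many bits that depend on many messages can lower the coefficient of $1/K$. Third, we do not charge for restoring the secrecy of the cache after it is used, so the dynamic problem posed in \cite{Tandon} is not settled here.

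\section{Appendix: Proof of Lemma \ref{uncross}}

We first record a standard fact. For any test channel $X$, the set function $T\mapsto H(B|X,W_{T^c})$ is nondecreasing and submodular, and it vanishes at $T=\emptyset$. Indeed, the messages are independent given $X$, so adding $k\notin T$ increases it by
\[
I(B;W_k|X,W_{(T\cup\{k\})^c})=H(W_k|X_k)-H(W_k|B,X,W_{(T\cup\{k\})^c}),
\]
which is nonnegative and nonincreasing in $T$. Hence $\rho_i(B,X)$ is concave in $i$. With $\ell=n^3$, this gives
\begin{align}
\rho_{\ell+1}(B,X)-\rho_\ell(B,X)\leq\rho_{\hat n}(B,X)/\ell.\label{incr}
\end{align}

\textbf{Construction--} For each $k$, draw disjoint $\ell$-subsets $R_1,R_2$ of $[K]\setminus\{k\}$ uniformly at random, and put
\[
Y_k=\big(R_1,\ R_2,\ B,\ U_{R_1},\ U'_{R_2},\ W_{(R_1\cup R_2\cup\{k\})^c}\big).
\]
The conditional law of $Y_k$ given $W_k$ is a channel. Let $V_k$ consist of $n^2$ independent outputs of this channel on the input $W_k$, together with $Z_k$ if it is specified. Each output uses its own fresh copy of the other messages, so $V$ is a test channel.

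Given $W_k$, the actual $Y_k$ is one more independent output of the same channel. The amounts of information that successive independent outputs add about $W_k$ are nonincreasing, and their sum is at most $H(W_k)=1$. Thus
\begin{align}
I(W_k;Y_k|V_k)\leq1/n^2.\label{sat}
\end{align}

\textbf{Proof of (\ref{u1})--} Draw disjoint sets $R,R_1,R_2$ of sizes $n,\ell,\ell$ uniformly at random. For fixed sets, let $C=(U_{R_1},U'_{R_2},W_{(R\cup R_1\cup R_2)^c})$. Then
\begin{align*}
H(B|V,W_{R^c})&\leq H(B|V_R,C)\\
&=H(B|W_R,C)+I(B;W_R|V_R,C)\\
&\leq H(B|W_R,C)+\sum_{k\in R}I(W_k;B,C,W_{R\setminus\{k\}}|V_k).
\end{align*}
The last step uses the independence of the messages in $R$ given $(V_R,C)$. Given $k\in R$, the pair $(R_1,R_2)$ has the distribution used to define $Y_k$. By (\ref{sat}), the last sum therefore has expectation at most $1/n$.

To bound the remaining term, let $h(T)=H(B|U_{R\cup R_1},U'_{R\cup R_2},W_{T^c})$. By monotonicity and submodularity,
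\[
H(B|W_R,C)=h(R_1\cup R_2)\leq h(R\cup R_1\cup R_2)\leq h(R\cup R_1)+h(R\cup R_2)-h(R).
\]
The expectations of the first two terms on the right are at most $\rho_{\hat n}(B,U)$ and $\rho_{\hat n}(B,U')$, respectively. The expectation of $h(R)$ equals $\rho_n(B,U\vee U')$. This proves (\ref{u1}).

\textbf{Proof of (\ref{u2})--} Replacing $U'_{R_2}$ by $W_{R_2}$ in $Y_k$ can only increase the information about $W_k$. Therefore
\[
I(W_k;Y_k|U_k)\leq\E_{R_1}I(W_k;B|U,W_{(R_1\cup\{k\})^c}).
\]
The average of the right side over $k$ is $\rho_{\ell+1}(B,U)-\rho_\ell(B,U)$. The $n^2$ outputs in $V_k$ are independent given $W_k$, and $U_k$ determines the appended $Z_k$, if any. Hence $I(W_k;V_k|U_k)\leq n^2I(W_k;Y_k|U_k)$. By (\ref{incr}) and the same argument for $U'$,
\begin{align}
\frac1K\sum_{k=1}^K\big[I(W_k;V_k|U_k)+I(W_k;V_k|U'_k)\big]\leq\frac{n^2}{\ell}J=\frac Jn.\label{leak}
\end{align}
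Finally, $U_k$, $U'_k$ and $V_k$ are independent given $W_k$, so
\begin{align*}
I(W_k;V_k)+I(W_k;U_k,U'_k)&\leq2I(W_k;V_k)+I(W_k;U_k,U'_k|V_k)\\
&\leq I(W_k;U_k,V_k)+I(W_k;U'_k,V_k)\\
&=I(W_k;U_k)+I(W_k;U'_k)+I(W_k;V_k|U_k)+I(W_k;V_k|U'_k).
\end{align*}
Averaging over $k$ and applying (\ref{leak}) gives (\ref{u2}). \hfill$\square$

\end{document}
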